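\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\dist}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof and a Correction of the Error Bound for Trace Approximation of Products of Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of an error bound for the integral approximation to the trace of a product of Toeplitz matrices. The generating functions are periodic, and they and their first derivatives obey power bounds at the origin, with exponents that make the functions and their product integrable. The proof consists of two pointwise inequalities and one integral in one variable. It yields the rate claimed by Lieberman and Phillips. Takabatake stated an extension of that rate to exponents that vary from factor to factor. We show that this extension is false for some exponents, and we prove it, with its uniformity, for every choice of exponents at which it is true.
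\end{abstract}

\section{Introduction}
Put $\Pi:=[-\pi,\pi]$, $\Pi_0:=\Pi\setminus\{0\}$ and $x_+:=\max\{x,0\}$. An integrable function $f$ on $\Pi$ generates the Toeplitz matrix
\[
T_n(f):=\bigl(\widehat f(s-t)\bigr)_{s,t=1}^n,\qquad \widehat f(\tau):=\int_\Pi e^{\ii\tau x}f(x)\dd x .
\]
For $\alpha<1$, let $F^{(1)}_\alpha$ be the space of real $2\pi$-periodic functions whose restriction to $\Pi_0$ is continuously differentiable and satisfies
\[
\|f\|_\alpha:=\sup_{x\in\Pi_0}\bigl\{|x|^\alpha|f(x)|+|x|^{\alpha+1}|f'(x)|\bigr\}<\infty .
\]
The value at $0$ is ignored, and the one-sided derivatives at $\pm\pi$ may differ. Given $p\in\mathbb N$, $g_j\in F^{(1)}_{\alpha_j}$ and $h_j\in F^{(1)}_{\beta_j}$ with $\sum_{j=1}^p(\alpha_j+\beta_j)<1$, we study the error
\[
E_n^p:=\left|\frac1n\Tr\Biggl[\prod_{j=1}^pT_n(g_j)T_n(h_j)\Biggr]-(2\pi)^{2p-1}\int_\Pi\prod_{j=1}^pg_j(x)h_j(x)\dd x\right| .
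\]

In the classical case the functions are even and do not depend on $j$, so that $\alpha_j=\alpha$ and $\beta_j=\beta$. Here Fox and Taqqu \cite[Theorem~1]{FT} showed that $E_n^p\to0$, without assuming differentiability. Lieberman and Phillips \cite[Theorem~2]{LP} claimed the rate
\begin{equation}\label{eq:LP}
E_n^p=o\bigl(n^{-1+p(\alpha+\beta)_++\epsilon}\bigr)\quad\text{for every }\epsilon>0 .
\end{equation}
Ginovyan and Sahakyan \cite[Remark~3]{GS} found a divergent integral in their argument. Takabatake \cite[Theorem~3.1]{T22} then gave a new argument, which rests on the power counting theorem of \cite{FT}. He stated the more general bound
\begin{equation}\label{eq:T}
E_n^p=o\bigl(n^{-1+\overline\psi_p+\epsilon}\bigr)\quad\text{for every }\epsilon>0,\qquad\text{if }\ \overline\psi_p:=\sum_{j=1}^p(\alpha_j+\beta_j)_+<1,
\end{equation}
uniformly on compact sets of exponents. That paper is the closest earlier work, and we refer throughout to its arXiv version of September 2022. See \cite{GST} for a survey of the problem and \cite{CM} for products that contain inverse matrices.

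The purpose of this note is to give a short proof that needs no power counting theorem. The statement \eqref{eq:T} itself needs a correction, because \emph{it is false for some exponents}. For instance, if
\begin{equation}\label{eq:example}
p=2,\qquad g_1(x)=h_2(x)=|x|^{-3/4},\qquad h_1(x)=g_2(x)=2-2\cos x\qquad(x\in\Pi_0),
\end{equation}
with exponents $\alpha_1=\beta_2=3/4$ and $\beta_1=\alpha_2=-2$, then $\overline\psi_2=0$, yet $E_n^2$ has exact order $n^{-1/2}$.

We prove that
\[
E_n^p=O\bigl(n^{-1+\rho_p}(\log n)^{2p}\bigr)
\]
whenever $\alpha_j,\beta_j<1$ and $\sum_j(\alpha_j+\beta_j)<1$, where $\rho_p$ is the explicit exponent \eqref{eq:rho}. This gives \eqref{eq:T}, including the uniformity, when $\rho_p\le\overline\psi_p$. That condition holds if the $\alpha_j$ lie in an interval of length one, or if the $\beta_j$ do. In particular \eqref{eq:LP} holds for all $\alpha,\beta<1$ with $p(\alpha+\beta)<1$. When $\rho_p>\overline\psi_p$, we show that \eqref{eq:T} fails for some $g_j$ and $h_j$. So the only exponents for which we do not prove \eqref{eq:T} are those for which it is false.

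Sections~\ref{sec:notation} and~\ref{sec:main} contain the notation and the statements. Sections~\ref{sec:lemmas}--\ref{sec:cor} prove the upper bounds. The counterexamples, on which those proofs do not depend, are in Appendix~\ref{sec:app}.

\section{Notation}\label{sec:notation}
As in \cite{T22}, let $\Theta:=(-\infty,1)$, write $\theta=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_p)\in\Theta^{2p}$, and put
\[
\psi_p(\theta):=\sum_{j=1}^p(\alpha_j+\beta_j),\quad
\overline\psi_p(\theta):=\sum_{j=1}^p(\alpha_j+\beta_j)_+,\quad
\Theta_1^{2p}:=\{\theta\in\Theta^{2p}:\overline\psi_p(\theta)<1\}.
\]
Let $F^{(1)}$ be the class of families $f(\cdot,\alpha)\in F^{(1)}_\alpha$, $\alpha\in\Theta$, for which $\|f(\cdot,\alpha)\|_\alpha$ is bounded on compact subsets of $\Theta$. These are the families admitted in \cite[Theorem~3.1]{T22}.

It is convenient to treat all the factors alike. Set $m:=2p$ and
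\[
(f_1,\dots,f_m):=(g_1,h_1,\dots,g_p,h_p),\qquad(a_1,\dots,a_m):=(\alpha_1,\beta_1,\dots,\alpha_p,\beta_p),
\]
and read indices in $\{1,\dots,m\}$ modulo $m$. For $S\subset\{1,\dots,m\}$ let $a(S):=\sum_{j\in S}a_j$ and $c(S):=\#\{j\in S:j+1\notin S\}$. Define
\begin{equation}\label{eq:rho}
\rho_p(\theta):=\max_{S\subset\{1,\dots,m\}}\{a(S)-c(S)\},\qquad
\Theta_*^{2p}:=\{\theta\in\Theta_1^{2p}:\rho_p(\theta)\le\overline\psi_p(\theta)\}.
\end{equation}
In proofs we write $\psi$, $\overline\psi$ and $\rho$ for short. The empty set and the full set show that $\rho\ge\psi_+$.

Let $\dist{x}$ be the distance from $x$ to $2\pi\mathbb Z$. For $n\ge2$ put
\[
D_n(x):=\sum_{t=1}^ne^{\ii tx},\qquad
L_n(x):=\min\Bigl\{n,\frac{\pi}{\dist{x}}\Bigr\},\qquad
Q_n(x,y):=\max\Bigl\{1,\frac{L_n(x)}{L_n(y)}\Bigr\}.
\]
Then $1\le L_n\le n$, and $|D_n|\le L_n$ because $|D_n(x)|\le1/|\sin(x/2)|\le\pi/\dist{x}$. Majorants of this kind are standard; see \cite{D}. When $\psi<1$ we also use the weight
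\[
w_n(x):=\max\Bigl\{1,\frac{\pi}{n|x|}\Bigr\}^{b}\quad(x\in\Pi_0),\qquad b:=\max\{0,\psi,a_1,\dots,a_m\}<1 .
\]
Finally, $A\lesssim B$ means $A\le CB$, where $C$ depends only on $p$ and $\theta$ and is bounded on compact subsets of $\{\theta\in\Theta^{2p}:\psi_p(\theta)<1\}$.

\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm}
Let $p\in\mathbb N$ and $\theta\in\Theta^{2p}$ with $\psi_p(\theta)<1$. For all $g_j\in F^{(1)}_{\alpha_j}$, $h_j\in F^{(1)}_{\beta_j}$ and $n\ge2$,
\[
E_n^p\lesssim n^{-1+\rho_p(\theta)}(\log n)^{2p}\prod_{j=1}^p\|g_j\|_{\alpha_j}\|h_j\|_{\beta_j}.
\]
\end{theorem}

For families $g_j,h_j\in F^{(1)}$, let $E_n^p(\theta)$ be the error for the functions $g_j(\cdot,\alpha_j)$ and $h_j(\cdot,\beta_j)$.

\begin{corollary}\label{cor}
Let $g_j,h_j\in F^{(1)}$ for $j=1,\dots,p$. For every $\epsilon>0$,
\begin{equation}\label{eq:cor}
E_n^p(\theta)=o\bigl(n^{-1+\overline\psi_p(\theta)+\epsilon}\bigr)\quad\text{as }n\to\infty,
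\end{equation}
uniformly on compact subsets of $\Theta_*^{2p}$. This set contains every $\theta\in\Theta_1^{2p}$ such that
\begin{equation}\label{eq:spread}
\max_{i,j}|\alpha_i-\alpha_j|\le1\qquad\text{or}\qquad\max_{i,j}|\beta_i-\beta_j|\le1 .
\end{equation}
\end{corollary}

Theorem~3.1 of \cite{T22} asserts \eqref{eq:cor} on all of $\Theta_1^{2p}$. The next result shows that no point can be added to $\Theta_*^{2p}$.

\begin{proposition}\label{prop:false}\leavevmode
\begin{enumerate}[$(1)$]
\item For the functions \eqref{eq:example}, $n^{1/2}E_n^2$ tends to a finite positive limit.
\item For every $\theta\in\Theta_1^{2p}\setminus\Theta_*^{2p}$ there are $g_j,h_j\in F^{(1)}$ and $\epsilon>0$ for which \eqref{eq:cor} fails at $\theta$.
\end{enumerate}
\end{proposition}

\section{Preliminary Lemmas}\label{sec:lemmas}
In this section and the next, $\theta\in\Theta^{2p}$, $\psi<1$ and $n\ge2$.

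\begin{lemma}\label{lem:L}
For all real $x$ and $y$,
\begin{enumerate}[$(1)$]
\item $Q_n(x,y)L_n(x-y)\le L_n(x)+L_n(x-y)$,
\item $\int_\Pi w_n(z)L_n(z-y)\dd z\lesssim\log n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We may assume $Q_n(x,y)=L_n(x)/L_n(y)$. Since $1/L_n(x)=\max\{1/n,\dist{x}/\pi\}$, the triangle inequality gives $1/L_n(y)\le1/L_n(x-y)+1/L_n(x)$. Multiply by $L_n(x)L_n(x-y)$.

(2) On $|z|>\pi/n$ we have $w_n=1$, so this part is at most $\int_\Pi L_n=2\pi(1+\log n)$. The remaining part is at most $n\int_{|z|\le\pi/n}w_n=2\pi/(1-b)$.
\end{proof}

\begin{lemma}\label{lem:level}
For all real $y_1,\dots,y_m$,
\[
\prod_{j=1}^mL_n(y_j)^{a_j}\le n^{\rho}\prod_{j=1}^mQ_n(y_j,y_{j+1}).
\]
\end{lemma}
\begin{proof}
Let $S_t:=\{j:L_n(y_j)>t\}$. Then $c(S_t)$ counts the $j$ with $L_n(y_{j+1})\le t<L_n(y_j)$. Since $1\le L_n\le n$,
\[
\sum_{j=1}^ma_j\log L_n(y_j)-\sum_{j=1}^m\log Q_n(y_j,y_{j+1})=\int_1^n\{a(S_t)-c(S_t)\}\frac{\dd t}{t}\le\rho\log n.\qedhere
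\]
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}
\subsection{Reduction to Two Pointwise Bounds}
By homogeneity we may assume $\|f_j\|_{a_j}\le1$ for all $j$. With the column vector $\ee(y):=(e^{\ii ty})_{t=1}^n$ we have $T_n(f)=\int_\Pi f(y)\ee(y)\ee(y)^*\dd y$ and $\ee(x)^*\ee(y)=D_n(y-x)$. Hence
\[
\Tr\prod_{j=1}^mT_n(f_j)=\int_{\Pi^m}\prod_{j=1}^mf_j(y_j)D_n(y_{j+1}-y_j)\dd\yy,\qquad\yy=(y_1,\dots,y_m).
\]
Apply the same formula to the integrable functions $f_1\cdots f_m,1,\dots,1$. As $T_n(1)=2\pi I$, its left side becomes $(2\pi)^{m-1}n\int_\Pi f_1\cdots f_m$. Subtracting the two formulas gives
\begin{equation}\label{eq:rep}
nE_n^p\le\int_{\Pi^m}|\Delta(\yy)|\prod_{j=1}^mL_n(y_j-y_{j+1})\dd\yy,\qquad
\Delta(\yy):=\prod_{j=1}^mf_j(y_j)-\prod_{j=1}^mf_j(y_1).
\end{equation}
The trivial bound for $\Delta$ is
\[
|\Delta(\yy)|\le G(\yy):=\prod_{j=1}^m|y_j|^{-a_j}+|y_1|^{-\psi}.
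\]
The kernels in \eqref{eq:rep} link the variables in a cycle. The first bound below removes the longest link, and the second extracts the power of $n$.

\begin{proposition}\label{prop:key}
Let $\yy\in\Pi_0^m$, and let $k$ be an index that maximizes $\dist{y_k-y_{k+1}}$. Then
\begin{enumerate}[$(1)$]
\item $|\Delta(\yy)|\,L_n(y_k-y_{k+1})\lesssim G(\yy)\min\{L_n(y_k),L_n(y_{k+1})\}$,
\item $G(\yy)\lesssim n^\rho\prod_{j=1}^mw_n(y_j)Q_n(y_j,y_{j+1})$.
\end{enumerate}
\end{proposition}

To deduce the theorem, insert both bounds into \eqref{eq:rep}. For the index $k$ use the identity $\min\{L_n(x),L_n(y)\}\,Q_n(x,y)=L_n(x)$, and for the other indices use Lemma~\ref{lem:L}~(1). Summing over the possible values of $k$, we get
\[
|\Delta(\yy)|\prod_{j=1}^mL_n(y_j-y_{j+1})\lesssim n^\rho\sum_{k=1}^mw_n(y_k)L_n(y_k)\prod_{j\ne k}w_n(y_j)\bigl\{L_n(y_j)+L_n(y_j-y_{j+1})\bigr\}
\]
on $\Pi_0^m$. Integrate the $k$-th term in the order $y_{k+1},y_{k+2},\dots,y_{k+m}=y_k$. When its turn comes, $y_j$ occurs only in the factor with index $j$. By Lemma~\ref{lem:L}~(2), the integral of this factor is $\lesssim\log n$ for all values of the other variables. Therefore $nE_n^p\lesssim n^\rho(\log n)^m$, which is Theorem~\ref{thm}. It remains to prove Proposition~\ref{prop:key}.

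\begin{remark}
The trace formula is classical; see \cite{FT}. The comparison with the value on the diagonal appears in \cite{LP,GS}, and \cite[Lemma~5.3]{T22} uses the mean value theorem near the diagonal much as we do below. The identity in Lemma~\ref{lem:level} is the usual level set formula for the Lov\'asz extension of a set function \cite{L}. The triangle inequality is used as in Lemma~\ref{lem:L}~(1), for $\dist{x}\le1/n$, in \cite[eq.~(6)]{T26}, which concerns spectral norms.

The simplification comes from bounding the whole integrand by one expression that can be integrated a variable at a time. The argument of \cite{T22} expands the integrand into $2^p$ terms and splits the domain of each in two. It treats one part by the power counting theorem and the other by convolution estimates for $L_n$, and then reaches the main term by an iteration. None of these steps is needed here.
\end{remark}

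\subsection{Proof of Proposition~\ref{prop:key}~(1)}
Put $\delta:=\dist{y_k-y_{k+1}}$ and $M:=\max_j|y_j|$. Since $L_n(M)=\min_jL_n(y_j)$, it is enough to show that $|\Delta|\,L_n(\delta)\lesssim G\,L_n(M)$.

If $\delta\ge M/(2m)$, this follows from $|\Delta|\le G$ and $L_n(\delta)\le2mL_n(M)$.

Suppose $\delta<M/(2m)$. On the circle $\mathbb R/2\pi\mathbb Z$, all the $y_j$ lie in the closed arc of radius $m\delta<M/2$ around a point $y_i$ with $|y_i|=M$. On this arc $M/2\le\dist{x}\le3M/2$, and each $f_j$ is continuous and piecewise $C^1$. Hence $|f_j|\lesssim M^{-a_j}$ there, and $|f_j(y_j)-f_j(y_1)|\lesssim\delta M^{-a_j-1}$. Replacing $y_j$ by $y_1$ in one factor at a time gives
\[
|\Delta|\lesssim\delta M^{-\psi-1}\lesssim G\,\delta/M .
\]
Finally, $\delta L_n(\delta)=\min\{n\delta,\pi\}\le ML_n(M)$.\qed

\subsection{Proof of Proposition~\ref{prop:key}~(2)}
For $x\in\Pi_0$ we have $\pi/|x|=L_n(x)\max\{1,\pi/(n|x|)\}$. Hence $(\pi/|x|)^a\le w_n(x)L_n(x)^a$ for every real $a\le b$, and
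\[
\pi^{\psi}G(\yy)\le\prod_{j=1}^mw_n(y_j)L_n(y_j)^{a_j}+w_n(y_1)L_n(y_1)^{\psi}.
\]
Apply Lemma~\ref{lem:level} to the first term. For the second, use $L_n^\psi\le n^{\psi_+}\le n^\rho$ and $w_n,Q_n\ge1$.\qed

\section{Proof of Corollary~\ref{cor}}\label{sec:cor}
On $\Theta_*^{2p}$ we have $\psi\le\rho\le\overline\psi<1$. So \eqref{eq:cor} and its uniformity follow from Theorem~\ref{thm}.

Now assume \eqref{eq:spread}. We must show that $a(S)-c(S)\le\overline\psi$ for every $S$. This is clear if $S$ is empty or full. Any other $S$ is the union of $c(S)$ maximal runs of cyclically consecutive indices, and each pair $\{2j-1,2j\}$ meets at most one run. It therefore suffices to show, for each run $J$, that $a(J)-1$ is at most the sum of $(\alpha_j+\beta_j)_+$ over the pairs that meet $J$.

Apart from complete pairs, $a(J)$ contains at most a first term $\beta_i$ and a last term $\alpha_j$. Either of these alone is less than $1$. If both occur, then \eqref{eq:spread} gives $\beta_i+\alpha_j-1\le\max\{\alpha_i+\beta_i,\ \alpha_j+\beta_j\}$. The required bound follows in every case.\qed

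\appendix
\section{Proof of Proposition~\ref{prop:false}}\label{sec:app}
Any $f\in F^{(1)}_a$ is the member $\alpha=a$ of the family $f(x)\dist{x}^{a-\alpha}$, which belongs to $F^{(1)}$. So it is enough to work with single functions. Write $\kappa(x):=2-2\cos x$.

\subsection{Proof of Proposition~\ref{prop:false}~(1)}
Let $f(x):=\dist{x}^{-3/4}$. The matrix $T_n(\kappa)/(2\pi)$ is tridiagonal with entries $-1,2,-1$. Hence, for $n\ge2$,
\[
T_n(f)T_n(\kappa)=2\pi\{T_n(f\kappa)+R\},
\]
where $R_{s1}=\widehat f(s)$, $R_{sn}=\widehat f(n+1-s)$, and the other columns of $R$ vanish. The function $f\kappa$ is periodic and absolutely continuous, and its derivative has bounded variation, so $\widehat{f\kappa}(\tau)=O(\tau^{-2})$. Also $\widehat f$ is bounded. All these matrices are real and the Toeplitz ones are symmetric. In terms of the Frobenius norm we get
\begin{align*}
\Tr[T_n(f)T_n(\kappa)T_n(\kappa)T_n(f)]
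&=4\pi^2\|T_n(f\kappa)+R\|_{\mathrm F}^2\\
&=4\pi^2\sum_{\tau\in\mathbb Z}(n-|\tau|)_+\widehat{f\kappa}(\tau)^2+8\pi^2\sum_{s=1}^n\widehat f(s)^2+O(1).
\end{align*}
By Parseval's identity, the first term on the last line is $(2\pi)^3n\int_\Pi(f\kappa)^2+O(1)$. Thus $nE_n^2=8\pi^2\sum_{s=1}^n\widehat f(s)^2+O(1)$. The claim follows from
\[
s^{1/4}\widehat f(s)=2\int_0^{\pi s}u^{-3/4}\cos u\dd u\longrightarrow2\,\Gamma(1/4)\cos(\pi/8)>0
\]
as $s\to\infty$.\qed

\begin{remark}
In this example $\rho=1/2$, attained at $S=\{4,1\}$. The two singular factors are neighbours inside the trace, and $\overline\psi$ does not record this. The step of \cite{T22} that fails is the integrability asserted at the end of its Section~5.2. For $y_2,y_3\in[1,2]$ and small $y_1,y_4$, the integrand there is at least a constant times $|y_1y_4|^{-3/4}|y_1-y_4|^{\eta_4-1}$, where $0<\eta_4<\epsilon/2$. This is not integrable when $\epsilon\le1$.
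\end{remark}

\subsection{Proof of Proposition~\ref{prop:false}~(2)}
Let $S$ attain the maximum in \eqref{eq:rho}. Since $\rho>\overline\psi\ge\psi_+$, the set $S$ is neither empty nor full. Fix an integer $N$ with $2N>\max\{m,-a_1,\dots,-a_m\}$. Put $\chi:=\kappa^N/(2\pi)$, which lies in every $F^{(1)}_{a_j}$, and $B:=T_n(\chi)$. The matrix $B$ is positive definite, has integer entries, and has operator norm at most $4^N$. So each $\mu_l:=\ee(0)^*B^l\ee(0)$, $l\ge0$, is a positive integer, and $\mu_0=n$.

We claim that, for $0<\eta\le1$, $s,s'\in[0,\eta]$ and $0\le l\le m$,
\begin{equation}\label{eq:mu}
\ee(s/n)^*B^l\,\ee(s'/n)=\mu_l\{1+O(\eta)\},
\end{equation}
with a constant that depends only on $m$ and $N$. This is clear for $l=0$. For $l\ge1$ and $v\in\mathbb C^n$, the bound $\kappa^N\le4^N\kappa$ gives
\[
v^*B^lv\le4^{N(l-1)}v^*Bv\le4^{Nl}\sum_{t=0}^n|v_{t+1}-v_t|^2,\qquad v_0:=v_{n+1}:=0 .
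\]
The last sum equals $2$ for $v=\ee(0)$, and it is at most $2s^2$ for $v=\ee(s/n)-\ee(0)$. By the Cauchy--Schwarz inequality for $B^l$, the left side of \eqref{eq:mu} is $\mu_l+O(\eta)$. As $\mu_l\ge1$, the claim follows.

Take a smooth $\phi\ge0$ with compact support in $(0,\eta)$ and $\int\phi=1$. On $\Pi$, set $f_j(x):=n^{a_j}\phi(nx)$ for $j\in S$ and $f_j:=\chi$ for $j\notin S$. The norms $\|f_j\|_{a_j}$ do not depend on $n$, and
\[
T_n(f_j)=n^{a_j-1}\int_0^\eta\phi(s)\,\ee(s/n)\ee(s/n)^*\dd s\qquad(j\in S).
\]
Let $q:=\#S$, and let $l_i$ be the number of indices strictly between the $i$-th element of $S$ and the next one in cyclic order. With $s_{q+1}:=s_1$, \eqref{eq:mu} gives
\begin{align*}
\Tr\prod_{j=1}^mT_n(f_j)
&=n^{a(S)-q}\int_{[0,\eta]^q}\prod_{i=1}^q\phi(s_i)\,\ee(s_i/n)^*B^{l_i}\ee(s_{i+1}/n)\dd s_1\cdots\dd s_q\\
&=n^{a(S)-q}\{1+O(\eta)\}\prod_{i=1}^q\mu_{l_i}.
\end{align*}
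Exactly $q-c(S)$ of the $l_i$ vanish. So for a small fixed $\eta$ the trace has modulus at least $\frac12n^{a(S)-c(S)}=\frac12n^\rho$. On the other hand, the product $f_1\cdots f_m$ is supported in $(0,1/n)$ and contains a factor $\chi$. Hence $n\int_\Pi f_1\cdots f_m=O(n^{a(S)-2N})=o(n^\rho)$.

Consider the bounded multilinear forms
\[
\Lambda_n(f_1,\dots,f_m):=\Tr\prod_{j=1}^mT_n(f_j)-(2\pi)^{m-1}n\int_\Pi f_1\cdots f_m
\]
on the product of the Banach spaces $F^{(1)}_{a_j}$. We have shown that $\liminf_nn^{-\rho}\|\Lambda_n\|>0$. Choose $0<\epsilon<\rho-\overline\psi$, so that $n^{-\overline\psi-\epsilon}\|\Lambda_n\|\to\infty$. The uniform boundedness principle, applied in one argument at a time, gives functions $f_j\in F^{(1)}_{a_j}$, independent of $n$, for which
\[
n^{1-\overline\psi-\epsilon}E_n^p=n^{-\overline\psi-\epsilon}|\Lambda_n(f_1,\dots,f_m)|
\]
is unbounded. Thus \eqref{eq:cor} fails at $\theta$.\qed

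\end{document}
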